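\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OU}{\textsc{ou}}
\newcommand{\ROU}{\textsc{rou}}
\newcommand{\DROU}{\textsc{drou}}
\newcommand{\DD}{\mathrm{d}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vb}{\vspace{3mm}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Decay rates for reflected Ornstein-Uhlenbeck\\ processes by the reflection principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Consider an Ornstein-Uhlenbeck process with nonnegative long-run mean and small noise, reflected at $0$ and possibly also at a level $d>0$. Huang, Mandjes and Spreij used sample-path large deviations to find the decay rate of the probability that at time $T$ it is at least $b$, for $b$ above the mean of the unreflected process, together with the most likely path. We give an elementary proof that needs no large deviations principle. With one boundary, the probability lies between the corresponding Gaussian tail and twice that tail. With two boundaries and $b<d$, the upper bound is the same, and a matching decay rate from below follows from the independence of a Gaussian bridge and its endpoint. The original statement also admits $b=d$; we show that this case must be excluded from the decay-rate formula, because the probability is then zero.
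\end{abstract}

\section{Introduction}
Ornstein-Uhlenbeck (\OU) processes with reflecting boundaries serve as approximations of queues with reneging and of multi-server loss systems; see Ward and Glynn \cite{WG}. Reflection destroys the Gaussian structure, so that transient probabilities can no longer be read off from a mean and a variance. Huang, Mandjes and Spreij \cite{HMS} showed that, for small noise, the upper tails of the reflected (\ROU) and doubly reflected (\DROU) processes nevertheless decay at the Gaussian rate. This note gives a short proof of their result.

\vb

Fix $\alpha\ge0$ and $\gamma,\sigma,T>0$, and let $B$ be a standard Brownian motion. For $\epsilon>0$ the \OU\ process is given by
\[
\DD X_t=(\alpha-\gamma X_t)\,\DD t+\sqrt\epsilon\,\sigma\,\DD B_t,\qquad X_0=x.
\]
The \DROU\ process takes values in $D=[0,d]$, is driven by the same $B$, and solves
\[
\DD Z_t=(\alpha-\gamma Z_t)\,\DD t+\sqrt\epsilon\,\sigma\,\DD B_t+\DD L_t-\DD U_t,\qquad Z_0=x\in D.
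\]
Here $L$ and $U$ are continuous, nondecreasing and start at $0$, with $\DD L$ carried by $\{t:Z_t=0\}$ and $\DD U$ by $\{t:Z_t=d\}$; there is a unique strong solution \cite{Tanaka}. We allow $d=\infty$, meaning $D=[0,\infty)$ and $U\equiv0$. This is \ROU, for which we also write $Y$ in place of $Z$. The dependence on $\epsilon$ is suppressed. Put
\[
x(t):=\frac\alpha\gamma+\Big(x-\frac\alpha\gamma\Big)e^{-\gamma t},\qquad
v:=\frac{\sigma^2}{2\gamma}\big(1-e^{-2\gamma T}\big),\qquad
q(t):=\frac{\sinh\gamma t}{\sinh\gamma T},
\]
and, for real $a$,
\[
J(a):=\frac{(a-x(T))^2}{2v},\qquad f_a(t):=x(t)+(a-x(T))\,q(t).
\]
Our objective is to prove that, for $x\in D$ and $x(T)<b<d\le\infty$,
\begin{equation}\label{MAIN}
\lim_{\epsilon\to0}\epsilon\log\pp(Z_T\ge b)=-J(b)=-\frac{(b-x(T))^2}{(1-e^{-2\gamma T})\,\sigma^2/\gamma},
\end{equation}
and that $f_b$ is the path of minimal cost. These are Theorems 3.3 and 4.2 of \cite{HMS} (we refer throughout to the arXiv version), with two differences. The assumptions $\alpha>0$ and $\alpha/\gamma<d$ made there are relaxed to $\alpha\ge0$. On the other hand, Theorem 4.2 of \cite{HMS} includes $b=d$. At that level we prove the assertion about the path, and show that (\ref{MAIN}) is false.

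\vb

The proof in \cite{HMS} rests on the sample-path large deviations principle of Doss and Priouret \cite{DP} for reflected diffusions, which for \ROU\ has to be extended to an unbounded drift. It then identifies the rate function at the boundary, solves an Euler equation, and verifies that the event is a continuity set. The large deviations principle can also be obtained from the Skorokhod map and the contraction principle, as in Anderson and Orey \cite{AO} and Gulisashvili \cite[Section 2]{Gul}; that route still starts from a large deviations theorem on path space. The recent Gaussian density bounds of Rovira \cite{Rovira} concern bounded drifts and allow different variances in the upper and lower bounds, so they do not give (\ref{MAIN}).

We compare $Z$ with $X$ path by path instead. After the last time at which $Z$ is at or below the curve $x(\cdot)$, the lower boundary is inactive. Since $X$ has to do the work from then on, the reflection principle shows that this boundary can at most double the tail probability. That settles \ROU. For \DROU\ we add the fact that, given $X_T$, the process $X$ stays within order $\sqrt\epsilon$ of $f_{X_T}$ with probability at least $1/2$.

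The tools are classical. The last-exit argument is the one behind Skorokhod's formula \cite{Sko}, and our two pathwise lemmas are simple relatives of the Lipschitz and comparison results in \cite{KLRS,BKR}. That reflection in a convex domain does no harm to Gaussian concentration was observed by Pal and Sarantsev \cite{PS}. The view of \OU\ as a rescaled, time-changed Brownian motion is Doob's \cite{Doob}, and the bridge decomposition can be found in \cite{BK}. The formula for $f_a$, and the insight that it matters that $f_a$ stays in $D$, come from \cite{HMS}. Apart from textbook properties of Brownian motion and Gaussian vectors, we prove what we use.

\vb

Section \ref{SEC2} collects the Gaussian facts. Sections \ref{SEC3} and \ref{SEC4} prove (\ref{MAIN}) for \ROU\ and \DROU, respectively. Section \ref{SEC5} shows that $f_b$ is the unique path of minimal cost, and that the conditioned process concentrates around it. Section \ref{SEC6} discusses the level $b=d$. The central limit theorems for $L$ and $U$ in \cite{HMS} are independent of these results and are not treated here.

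\section{Transient asymptotics without reflection}\label{SEC2}
Write $\|\cdot\|$ for the supremum norm on $[0,T]$. Solving the linear equation for $X$ gives
\[
M_t:=e^{\gamma t}(X_t-x(t))=\sqrt\epsilon\,\sigma\int_0^te^{\gamma s}\,\DD B_s .
\]
In particular, $X_T$ is Normal with mean $x(T)$ and variance $\epsilon v$. For $a\ge x(T)$, the monotonicity of its density on $[a,\infty)$ and the usual Gaussian tail bound yield
\begin{equation}\label{GAUSS}
\frac{e^{-J(a+\sqrt\epsilon)/\epsilon}}{\sqrt{2\pi v}}\le\pp(a\le X_T\le a+\sqrt\epsilon)\le\pp(X_T\ge a)\le e^{-J(a)/\epsilon}.
\end{equation}
Thus $\epsilon\log\pp(X_T\ge a)\to-J(a)$. The following description of the whole path will not be needed before Section \ref{SEC4}.

\begin{proposition}\label{BRIDGE}
{\rm(i)} We have $X=f_{X_T}+\sqrt\epsilon\,R$ on $[0,T]$, where the continuous process $R$ does not depend on $\epsilon$ and is independent of $X_T$.

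{\rm(ii)} If $x\ge0$ and $a\ge x(T)$, then $0\le f_a\le\max\{x,a\}$ on $[0,T]$.
\end{proposition}

\begin{proof}
(i) The difference $X_t-f_{X_T}(t)=e^{-\gamma t}M_t-q(t)e^{-\gamma T}M_T$ is $\sqrt\epsilon$ times a process free of $\epsilon$. It is jointly Gaussian with $X_T$, and uncorrelated with it because
\[
\mathrm{Cov}(X_t,X_T)=\frac{\epsilon\sigma^2}{\gamma}\,e^{-\gamma T}\sinh\gamma t=q(t)\,\mathrm{Var}(X_T).
\]
(ii) The function $q$ is nonnegative, increasing and convex. The function $x(\cdot)$ is nonnegative; it is nondecreasing if $x\le\alpha/\gamma$, and convex otherwise. So $f_a$ is nonnegative, and nondecreasing or convex. In both cases its maximum is $f_a(0)=x$ or $f_a(T)=a$.
\end{proof}

\section{Transient asymptotics for one reflecting boundary}\label{SEC3}
This section proves (\ref{MAIN}) for \ROU. An upper boundary does not affect the upper bounds, so we derive these for all $d\in(0,\infty]$ and $x\in D$. Subtracting the equations for $Z$ and $X$, we obtain
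\begin{equation}\label{DIFF}
e^{\gamma t}(Z_t-X_t)=\int_0^te^{\gamma s}\,(\DD L_s-\DD U_s).
\end{equation}

\begin{lemma}\label{EXIT}
Let $f\ge0$ be continuous on $[0,T]$ with $f(0)=x$, and put $N_t:=e^{\gamma t}(X_t-f(t))$. Then, for $t\in[0,T]$,
\[
V_t:=e^{\gamma t}(Z_t-f(t))\le\max_{0\le s\le t}(N_t-N_s).
\]
\end{lemma}

\begin{proof}
The right-hand side is nonnegative, so suppose $V_t>0$. Since $V_0=0$, there is a last zero $s$ of $V$ in $[0,t]$. On $(s,t]$ we have $Z>f\ge0$, so $L$ is constant on $[s,t]$. By (\ref{DIFF}), $V-N$ is nonincreasing there. Hence $V_t=V_t-V_s\le N_t-N_s$.
\end{proof}

We use the reflection principle \cite[Section 2.8]{KS} in this form: if $W$ is a Brownian motion started at $0$, $c>0$ and $y\ge0$, then
\begin{equation}\label{REFL}
\pp\Big(\max_{0\le r\le T}W_r\ge c,\ W_T\le c-y\Big)=\pp(W_T\ge c+y).
\end{equation}
The identity survives a continuous, increasing, deterministic change of time. It therefore holds for $M$ and for its reversal $r\mapsto M_T-M_{T-r}$, both of which are continuous centered Gaussian processes with independent increments, started at $0$.

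\begin{proposition}\label{UPPER}
Let $b>x(T)$ and $\delta\ge0$. Then
\begin{equation}\label{JOINT}
\pp(Z_T\ge b,\ X_T\le b-\delta)\le\pp(X_T\ge b+\delta).
\end{equation}
In particular, $\pp(Z_T\ge b)\le2\,\pp(X_T\ge b)$.
\end{proposition}

\begin{proof}
Let $W_r:=M_T-M_{T-r}$ and $c:=e^{\gamma T}(b-x(T))$. Lemma \ref{EXIT} with $f=x(\cdot)$, for which $N=M$, shows that $Z_T\ge b$ implies $\max_{r\le T}W_r\ge c$. As $W_T=e^{\gamma T}(X_T-x(T))$, (\ref{JOINT}) follows from (\ref{REFL}) with $y=e^{\gamma T}\delta$. For the last claim, take $\delta=0$ and add $\pp(X_T>b)$.
\end{proof}

\begin{theorem}\label{THM1}
Let $x\ge0$ and $b>x(T)$. For every $\epsilon>0$,
\[
\pp(X_T\ge b)\le\pp(Y_T\ge b)\le2\,\pp(X_T\ge b).
\]
Consequently, $\lim_{\epsilon\to0}\epsilon\log\pp(Y_T\ge b)=-J(b)$.
\end{theorem}

\begin{proof}
Since $U\equiv0$, (\ref{DIFF}) gives $Y_T\ge X_T$. The second inequality is Proposition \ref{UPPER}, and the limit follows from (\ref{GAUSS}).
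\end{proof}

The factor $2$ is attained when $\alpha=x=0$, in which case $Y$ is known to have the law of $|X|$; see e.g.\ \cite[Remark 2.2]{Gul}.

\section{Transient asymptotics for two reflecting boundaries}\label{SEC4}
For \DROU\ only the lower bound is missing, since $Z\ge X$ may fail. We replace this inequality by a two-sided form of Lemma \ref{EXIT}, again valid for all $d\in(0,\infty]$. Its proof is deterministic, so $f$ may depend on the sample path.

\begin{lemma}\label{TUBE}
If $f:[0,T]\to D$ is continuous and $f(0)=x$, then $\|Z-f\|\le2\,\|X-f\|$.
\end{lemma}

\begin{proof}
Let $V$ and $N$ be as in Lemma \ref{EXIT}. If $V_t<0$ and $s$ is the last zero of $V$ in $[0,t]$, then $Z<f\le d$ on $(s,t]$. So $U$ is constant on $[s,t]$, and (\ref{DIFF}) gives $V_t\ge N_t-N_s$. Together with Lemma \ref{EXIT}, this shows that
\[
e^{\gamma t}|Z_t-f(t)|\le\max_{0\le s\le t}|N_t-N_s|\le2e^{\gamma t}\|X-f\|.\qedhere
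\]
\end{proof}

\begin{theorem}\label{THM2}
Let $d<\infty$, $x\in[0,d]$ and $x(T)<b<d$. Then
\[
\lim_{\epsilon\to0}\epsilon\log\pp(Z_T\ge b)=-J(b).
\]
\end{theorem}

\begin{proof}
Choose $K>0$, not depending on $\epsilon$, with $\pp(2\|R\|\le K)\ge1/2$. Put $a:=b+K\sqrt\epsilon$, and let $\epsilon$ be so small that $a+\sqrt\epsilon\le d$. Suppose that
\[
a\le X_T\le a+\sqrt\epsilon\qquad\text{and}\qquad2\|R\|\le K.
\]
Then $f_{X_T}$ takes values in $[0,d]$ by Proposition \ref{BRIDGE}(ii), and Lemma \ref{TUBE} with $f=f_{X_T}$ gives $Z_T\ge X_T-2\sqrt\epsilon\,\|R\|\ge b$. The two events are independent, so (\ref{GAUSS}) and Proposition \ref{UPPER} yield
\[
\frac{e^{-J(b+(K+1)\sqrt\epsilon)/\epsilon}}{2\sqrt{2\pi v}}\le\pp(Z_T\ge b)\le2e^{-J(b)/\epsilon}.
\]
The theorem follows by continuity of $J$.
\end{proof}

\section{Most likely path}\label{SEC5}
The decay rates were found without a variational problem. We now show that $f_b$ solves the one posed in \cite{HMS}, treating both models at once.

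Let $S$ be the set of absolutely continuous $f:[0,T]\to D$ with $f'\in L^2$, $f(0)=x$ and $f(T)\ge b$; paths without this regularity have infinite cost by definition. With $g:=f'-\alpha+\gamma f$, the Doss--Priouret cost and the Freidlin--Wentzell cost of $f$ are
\begin{align*}
I(f)&:=\inf_{\omega\ge0}\frac1{2\sigma^2}\int_0^T\big(g(t)-\omega(t)\one_{\{f(t)=0\}}+\omega(t)\one_{\{f(t)=d\}}\big)^2\,\DD t,\\
I_x(f)&:=\frac1{2\sigma^2}\int_0^Tg(t)^2\,\DD t,
\end{align*}
the infimum being over measurable functions $\omega$. In \cite{HMS} the two are shown to agree when $0<\alpha/\gamma<d$. We do not need this.

\begin{theorem}\label{THM3}
Let $d\le\infty$, $x,b\in D$ and $b>x(T)$. Then $f_b$ is the unique minimizer over $S$ of $I$, and also of $I_x$. Both minima equal $J(b)$.
\end{theorem}

\begin{proof}
Let $f\in S$ and $g^+:=\max\{g,0\}$. Almost everywhere on $\{f=0\}$ we have $f'=0$, so $g=-\alpha$ and $g^+=0$. Off this set, the expression that is squared in $I(f)$ is at least $g$. Hence
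\[
\frac1{2\sigma^2}\int_0^T(g^+)^2\,\DD t\le I(f)\le I_x(f).
\]
Put $k(t):=e^{-\gamma(T-t)}$, so that $\int_0^Tk^2\,\DD t=v/\sigma^2$. The derivative of $k(t)(f(t)-x(t))$ is $k(t)g(t)$. By the Cauchy--Schwarz inequality,
\[
b-x(T)\le f(T)-x(T)=\int_0^Tkg\,\DD t\le\int_0^Tkg^+\,\DD t\le\sqrt{2vI(f)}.
\]
Thus $I_x(f)\ge I(f)\ge J(b)$. If $I(f)=J(b)$, equality holds throughout the last display, which forces $g=\lambda k$ a.e.\ with $\lambda:=\sigma^2(b-x(T))/v$. Since $q'+\gamma q=\sigma^2k/v$, the unique path from $x$ with this $g$ is $f_b$. Finally, $f_b\in S$ by Proposition \ref{BRIDGE}(ii), and $I_x(f_b)=\lambda^2v/(2\sigma^4)=J(b)$.
\end{proof}

It is usually a large deviations principle that makes the cheapest path the most likely one. Having avoided that principle, we prove this interpretation directly as well.

\begin{proposition}\label{COND}
Let $x\in D$, $x(T)<b<d\le\infty$ and $\eta>0$. Then
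\[
\limsup_{\epsilon\to0}\epsilon\log\pp\big(\|Z-f_b\|>\eta\ \big|\ Z_T\ge b\big)<0.
\]
\end{proposition}

\begin{proof}
The formula in the proof of Proposition \ref{BRIDGE}(i) gives $\sqrt\epsilon\,\|R\|\le2\|M\|$. By (\ref{REFL}) for $\pm M$,
\[
\pp(\sqrt\epsilon\,\|R\|>\eta/4)\le4\,\pp(M_T\ge\eta/8)\le4e^{-\kappa/\epsilon},\qquad\kappa:=\frac{\eta^2e^{-2\gamma T}}{128\,v}.
\]
Choose $0<\delta<\min\{\eta/4,\,b-x(T)\}$ with $J(b-\delta)+\kappa>J(b)$. By Lemma \ref{TUBE}, Proposition \ref{BRIDGE} and $0\le q\le1$,
\[
\|Z-f_b\|\le2\,|X_T-b|+2\sqrt\epsilon\,\|R\|.
\]
So $\|Z-f_b\|>\eta$ requires either $|X_T-b|\ge\delta$, or both $X_T\ge b-\delta$ and $\sqrt\epsilon\,\|R\|>\eta/4$. We use (\ref{JOINT}) in the first case, independence in the second, and then (\ref{GAUSS}):
\begin{align*}
\pp(\|Z-f_b\|>\eta,\ Z_T\ge b)&\le2\,\pp(X_T\ge b+\delta)+4e^{-\kappa/\epsilon}\,\pp(X_T\ge b-\delta)\\
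&\le2e^{-J(b+\delta)/\epsilon}+4e^{-(J(b-\delta)+\kappa)/\epsilon}.
\end{align*}
Both rates exceed $J(b)$. Now divide by $\pp(Z_T\ge b)$ and apply Theorem \ref{THM1} or \ref{THM2}.
\end{proof}

\section{Discussion on the level $b=d$}\label{SEC6}
Theorem \ref{THM3} covers $b=d$, whereas Theorem \ref{THM2} does not. This restriction cannot be removed.

\begin{proposition}
Let $0<d<\infty$ and $x\in[0,d]$. Then $\pp(Z_T\ge d)=0$ for every $\epsilon>0$.
\end{proposition}

\begin{proof}
Suppose $Z_T=d$. For all small $r>0$, the path $Z$ is positive on $[T-r,T]$, so $L$ is constant there and
\[
0\le Z_T-Z_{T-r}\le\alpha r+\sqrt\epsilon\,\sigma\,(B_T-B_{T-r}).
\]
But $r\mapsto B_T-B_{T-r}$ is a Brownian motion, so $\liminf_{r\downarrow0}(B_T-B_{T-r})/r=-\infty$ almost surely, by the law of the iterated logarithm \cite[Section 2.9]{KS}.
\end{proof}

At $b=d$ the left-hand side of (\ref{MAIN}) is therefore $-\infty$. The continuity-set step of \cite{HMS} does not apply at this level, because the paths ending at $d$ form a set with empty interior among the continuous paths in $[0,d]$. The value $J(d)$ is still the correct rate for ending close to the boundary: if $x\in[0,d]$ and $x(T)<d$, Theorem \ref{THM2} gives
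\[
\lim_{b\uparrow d}\ \lim_{\epsilon\to0}\epsilon\log\pp(Z_T\ge b)=-J(d).
\]

\end{document}
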